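# Unbalanced Transport Along Space-Filling Curves in Hyperbolic Space: Two Sharp Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—The space-filling curve projection Wasserstein (SFW) distance compares distributions in hyperbolic space by matching them in the order of a curve. It requires equal masses, and its known convergence rate is at best $n^{-1/(2d)}$. We determine how far order-preserving transport improves when mass may be discarded at a fixed price. The resulting unbalanced distance is a metric on all finite measures. For fixed dimension $d\ge2$ and cost exponent $1\le p<d$, we prove two sharp results. First, along a randomly shifted Hilbert or Morton curve, its expectation is $O(W_1^{\theta})$ with $\theta=d/(d+p(d-1))$, uniformly over probability measures on the whole space. Second, on a ball of radius $R\ge1$ its empirical convergence rate is $(e^{(d-1)R}/n)^{1/(d+p)}$. Both bounds are matched, up to constants, by lower bounds for every deterministic or random Borel order that is shared by the two measures and chosen independently of the data. For equally weighted atoms in fixed dimension, the distance can be approximated in nearly linear time.**

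***Index Terms*—Hyperbolic space, lower bounds, space-filling curve, unbalanced optimal transport, Wasserstein distance.**

## I. Introduction

Hierarchical data are often represented in hyperbolic space [1], where learning algorithms need inexpensive ways to compare distributions. Li, Meng, Xu and Zhu [2] proposed the SFW distance for this purpose, extending the Euclidean Hilbert curve distances of [3], [4]. It sorts two samples along a space-filling curve and pairs points of equal rank. For $p\le d$, their convergence bound is at best $n^{-1/(2d)}$. The Wasserstein distance converges at rate $n^{-1/d}$ when $p<d/2$ [5].

The conclusion of [2] leaves measures of different masses for future work, and [4] suggests replacing the sorting step by one-dimensional partial or unbalanced transport. This change matters even for equal masses. Under rank matching, one misplaced point changes the partner of every point it passes. Discarding that point repairs all of these pairs.

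In this study, we find how much such repairs can achieve. We minimize over all order-preserving partial plans, so our lower bounds cover every rule for selecting the discarded mass. The table summarizes the results for $1\le p<d$, with $V=e^{(d-1)R}$ and $n\ge V$.

| | Rank matching, any order | Discarding allowed, best order |
|---|---|---|
| Hölder exponent with respect to $W_p$ | at most $1/d$ | exactly $d/(d+p(d-1))$ |
| Comparison independent of the radius | impossible | holds |
| Worst-case sampling error on a ball of radius $R$ | $\gtrsim\min\{1,V^2/n\}^{1/(2d)}$ | $\asymp(V/n)^{1/(d+p)}$ |

The main contributions are the two lower bounds in the last column, Theorems 3 and 5. They assume no continuity, locality or self-similarity of the order, and they lose no logarithmic factor.

Several earlier works are close to ours. Zhang, Wang and Zhang [6] observe experimentally that recursive surrogates handle slightly perturbed copies of a point cloud poorly. Theorem 3 turns an example of this kind into a sharp bound. Tchitchek and Tierny [7] compare persistence diagrams of different sizes by adding diagonal points and then matching ranks along a curve. Pricing unmatched mass is standard in partial transport [8], [9], and trimming is known to accelerate empirical convergence in low dimension [10].

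On sorted lists, our distance is an edit distance, and our algorithm adapts that of Agarwal, Fox, Pan and Ying [11]. We also use randomly shifted grids [12], multiscale transport estimates as in [5], and chaining [13]. Hyperbolic quadtrees and their orders were developed in [14]. To our knowledge, neither exponent has been obtained before for order-preserving transport, even in Euclidean space.

## II. Background

Throughout, $d\ge2$, $1\le p<d$ and $\lambda>0$ are fixed. Constants $c,C>0$ depend only on these parameters unless stated otherwise. We write $|\mu|$ for total mass and $\|\mu-\nu\|$ for the total variation norm.

### A. Hyperbolic Spaces

We identify $\mathbb H^d$ with the Poincaré ball, with length element $2|dz|/(1-|z|^2)$ and distance $\rho$. A ball of radius $r$ has volume $\asymp r^d$ for bounded $r$, and volume $\asymp e^{(d-1)r}$ for $r\ge1$.

### B. Wasserstein Distance and Partial Transport

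A *partial plan* between finite Borel measures $\mu,\nu$ is a measure $\gamma$ on $\mathbb H^d\times\mathbb H^d$ with marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$. Its cost is

$$
\mathrm{cost}_p(\gamma)=\int\rho^p\,d\gamma+\frac{\lambda^p}{2}D(\gamma),\qquad D(\gamma)=|\mu|+|\nu|-2|\gamma|.\tag{1}
$$

Let $W_{p,\lambda}^p$ be the infimum of (1). For probability measures, $W_{p,\lambda}$ is the $p$-Wasserstein distance of the truncated metric $\rho\wedge\lambda$. It is at most $W_p$, with equality when the union of the supports has diameter at most $\lambda$.

### C. Space-Filling Curves

An *order* is given by a Borel injection $\tau:\mathbb H^d\to\mathbb R$, with $x\prec y$ when $\tau(x)<\tau(y)$. A *random order* is a jointly measurable family of such maps. Any space-filling curve, in either the Poincaré or the Lorentz model, orders the region it covers by first hitting time.

For the upper bounds, take $\xi\in[0,2)^d$ and subdivide $\xi+[-3,1)^d$ into half-open dyadic cubes. The Hilbert or Morton rule ranks the $2^d$ children of each cube. Let $a_k(x)\in\{0,\dots,2^d-1\}$ be the rank of the generation-$k$ cube containing $x$, and put $\tau(x)=\sum_k a_k(x)(2^d+1)^{-k}$.

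We call this a *dyadic order*. Every dyadic cube is an interval for it. The order is *randomly shifted* when $\xi$ is uniform. All measures share one order, whereas [2] fits a curve to the bounding box of each measure.

## III. Proposed Method

### A. Quantile Functions and Monotone Plans

For a finite measure $\alpha$, let $Q_\alpha$ be the quantile function of $\tau_\#\alpha$ followed by $\tau^{-1}$. It is defined almost everywhere on $(0,|\alpha|)$, is nondecreasing for $\prec$, and pushes Lebesgue measure to $\alpha$. When $|\alpha|=|\beta|$, set

$$
\mathcal{SFW}_p(\alpha,\beta)^p=\int_0^{|\alpha|}\rho(Q_\alpha(t),Q_\beta(t))^p\,dt .
$$

*Definition 1:* A plan $\gamma$ is *monotone* if $\gamma\otimes\gamma$ gives no mass to pairs $(x,y),(x',y')$ with $x\prec x'$ and $y'\prec y$.

*Remark 1:* The only monotone plan with marginals $\alpha,\beta$ is $(Q_\alpha,Q_\beta)_\#\mathrm{Leb}$. Indeed, in the coordinate $\tau$, one of the two off-diagonal quadrants at each point must be null. The joint distribution function is therefore the minimum of the marginal ones. Also, any plan absolutely continuous with respect to a monotone plan is monotone.

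### B. Unbalanced SFW Distance

*Definition 2:* The *unbalanced SFW distance* between finite measures is

$$
\mathcal U_p(\mu,\nu)=\inf\{\mathrm{cost}_p(\gamma)^{1/p}:\gamma\text{ is a monotone partial plan}\}.
$$

Discarding a pair costs $\lambda^p$ per unit mass, so replacing $\rho$ by $\rho\wedge\lambda$ does not change $\mathcal U_p$. Proofs of the following statements are in the Supplementary Material below.

*Theorem 1:* For every order, $\mathcal U_p$ is a metric on finite Borel measures, and

$$
W_{p,\lambda}(\mu,\nu)^p\le\mathcal U_p(\mu,\nu)^p\le\tfrac12\lambda^p\|\mu-\nu\|.
$$

If $|\mu|=|\nu|$, then $\mathcal U_p(\mu,\nu)\le\mathcal{SFW}_p(\mu,\nu)$.

*1) Topological Properties:* Theorem 2 of [2] derives SFW convergence from total variation convergence and equality of bounding boxes. For $\mathcal U_p$ with a random shift, weak convergence suffices. Put

$$
\theta=\frac{d}{d+p(d-1)}.
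$$

This exponent exceeds both $1/d$ and the dimension-free value $1/(p+1)$.

*Theorem 2:* For a randomly shifted dyadic order and all measures $\mu,\nu$ of mass at most one,

$$
\big(\mathbb E\,\mathcal U_p(\mu,\nu)^p\big)^{1/p}\le C\,W_{1,\lambda}(\mu,\nu)^{\theta}.
$$

No support or moment condition is needed. The next theorem shows that a better curve could improve only the constant.

*Theorem 3:* For every random order and every $\varepsilon\in(0,1]$, there are finitely supported probability measures $\mu,\nu$ in a ball of radius one such that

$$
W_\infty(\mu,\nu)\le\varepsilon\qquad\text{and}\qquad\mathbb E\,\mathcal U_p(\mu,\nu)\ge c\,\varepsilon^\theta .
$$

Since $W_{1,\lambda}\le W_q\le W_\infty$, the two theorems give, for every $q\in[1,\infty]$ and $\varepsilon\in(0,1]$,

$$
\inf_{\text{random orders}}\ \sup_{W_q(\mu,\nu)\le\varepsilon}\mathbb E\,\mathcal U_p(\mu,\nu)\asymp\varepsilon^\theta ,
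$$

where the supremum is over probability measures.

*2) Comparison With Existing Methods:* Without discarding, both the exponent and the uniformity in the radius are lost.

*Proposition 1:* Fix any random order.

1. Theorem 3 holds for $\mathcal{SFW}_p$ with $1/d$ in place of $\theta$.
2. For each $R\ge2$, there are probability measures in a ball of radius $R$ with $W_p\le2Re^{-R/(2p)}$ and $\mathbb E\,\mathcal{SFW}_p\ge R/3$.

Quadtree embeddings [12] and the couplings of [15] approximate $W_1$ on Euclidean grids within logarithmic factors, but they are not order-preserving. The example in Theorem 3 also lies on a grid. It shows that preserving an order carries a polynomial cost.

### C. Statistical Property

Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$.

*Theorem 4:* Let $\mu$ be a probability measure on a ball of radius $R\ge1$, and put $V=e^{(d-1)R}$. For every dyadic order,

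$$
\big(\mathbb E\,\mathcal U_p(\mu_n,\mu)^p\big)^{1/p}\le C\min\{1,V/n\}^{1/(d+p)}.
$$

By the triangle inequality, the same rate bounds $\mathbb E|\mathcal U_p(\mu_n,\nu_n)-\mathcal U_p(\mu,\nu)|$ for two such measures.

*Theorem 5:* Let $A,V\ge1$. Let $\mu$ be a probability measure with $\mu(B(x,r))\le Ar^d/V$ for all $x$ and all $r\le1$. For every order, every $n\ge1$ and all fixed points $y_1,\dots,y_n$,

$$
\mathbb E\,\mathcal U_p\Big(\mu_n,\frac1n\sum_{k=1}^n\delta_{y_k}\Big)\ge c_A\min\{1,V/n\}^{1/(d+p)},
$$

where $c_A>0$ depends only on $d,p,\lambda,A$.

The order may depend on $\mu$. By conditioning, the order and the $y_k$ may also be random, provided they are independent of $\mu_n$. In particular, the $y_k$ may be a second sample.

Every distribution with bounded density satisfies the hypothesis with $V=1$, so the exponent $1/(d+p)$ cannot be improved for any of them. The uniform distribution on a ball of radius $R\ge1$ satisfies it with $V=e^{(d-1)R}$ and $A=A(d)$. Thus the dependence on $R$ is sharp too.

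*Remark 2:* Under the same hypothesis, rank matching has expected cost at least $c_A\min\{1,V^2/n\}^{1/(2d)}$. For $k$ in the middle half of the ranks, the $k$th uniform order statistic has density at most $C\sqrt n$. Hence the $k$th sorted observation lies within $r\le1$ of a given point with probability at most $CA\sqrt n\,r^d/V$, and it suffices to make this at most $1/2$. At a small fixed accuracy, discarding therefore reduces the worst-case sample size from $\Omega(e^{2(d-1)R})$ to $\Theta(e^{(d-1)R})$.

### D. Numerical Implementation

For sorted lists of equally weighted atoms, the usual edit distance recursion computes $\mathcal U_p$ in quadratic time (Lemma 1). For dyadic orders, approximation is much faster.

*Theorem 6:* Let $\mu,\nu$ have mass at most one and together consist of $N\ge2$ atoms of a common weight, all within distance $R$ of the origin. For a dyadic order, $\eta\in(0,1/4]$ and an integer $k\ge1$, a number $\widehat{\mathcal U}$ with

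$$
|\widehat{\mathcal U}-\mathcal U_p(\mu,\nu)|\le4\eta\,\mathcal U_p(\mu,\nu)+2^{1-k}
$$

can be computed in $O(NR+Nk\eta^{-d}\log^2N)$ arithmetic operations.

## IV. Variants of the Unbalanced SFW Distance

Unbalanced transport is often defined with a Kullback–Leibler penalty, which allows mass to grow as well as shrink. Let $\mathrm{KL}(f\mu\,|\,\mu)=\int(f\log f-f+1)\,d\mu$, with value $\infty$ if absolute continuity fails. Define

$$
\mathcal K(\mu,\nu)^2=\inf_{\gamma\text{ monotone}}\Big\{\int\rho^2d\gamma+\mathrm{KL}(\gamma_1|\mu)+\mathrm{KL}(\gamma_2|\nu)\Big\}.
$$

The infimum includes the optimal plans of one-dimensional unbalanced transport with a strictly convex cost along the curve. Such plans are optimal between their own marginals and hence monotone.

*Corollary 1:* For probability measures, $\mathcal K\ge\mathcal U_1/5$ with $\lambda=1$. Consequently, the lower bounds of Theorems 3 and 5 hold for $\mathcal K$ with exponents $d/(2d-1)$ and $1/(d+1)$.

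We do not claim matching upper bounds for $\mathcal K$.

## V. Conclusion

Discarding mass extends the SFW distance to arbitrary finite measures. For $1\le p<d$, it raises the sampling exponent to $1/(d+p)$ and the comparison exponent to $d/(d+p(d-1))$. No shared, data-independent order improves either exponent.

The results have limitations. The constants depend on $d$ and $\lambda$, and the algorithm's cost is exponential in $d$. We do not treat $p\ge d$. The lower bounds do not cover orders fitted to the samples or plans assembled from several orders.

## Supplementary Material

Upper bounds on expectations are proved with explicit measurable plans, so they also hold as outer expectations.

### A. Proof of Theorem 1 and a Discrete Formulation

The three inequalities follow by dropping monotonicity, by using the diagonal plan on $\mu\wedge\nu$, and by using the full monotone plan. Symmetry is clear. For bounded Lipschitz $f$ and any partial plan,

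$$
\Big|\int f\,d(\mu-\nu)\Big|\le\mathrm{Lip}(f)\,|\gamma|^{1-1/p}\Big(\int\rho^pd\gamma\Big)^{1/p}+\|f\|_\infty D(\gamma).
$$

Thus $\mathcal U_p(\mu,\nu)=0$ implies $\mu=\nu$.

For the triangle inequality, take monotone partial plans $\gamma$ from $\mu$ to $\nu$ and $\gamma'$ from $\nu$ to $\sigma$. Put $\bar\nu=\gamma_2\wedge\gamma_1'$. Multiply the plans by $d\bar\nu/d\gamma_2$ and $d\bar\nu/d\gamma_1'$, respectively. The results are monotone, with marginals $(\bar\mu,\bar\nu)$ and $(\bar\nu,\bar\sigma)$, so they are quantile couplings.

Let $\gamma''$ be the quantile coupling of $\bar\mu$ and $\bar\sigma$. Minkowski's inequality gives

$$
\|\rho\|_{L^p(\gamma'')}\le\|\rho\|_{L^p(\gamma)}+\|\rho\|_{L^p(\gamma')}.
$$

Since $|\bar\nu|\ge|\gamma|+|\gamma'|-|\nu|$, we have $D(\gamma'')\le D(\gamma)+D(\gamma')$, and the same holds for $D^{1/p}$. The triangle inequality in $\ell_p^2$ completes the proof. ∎

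An *increasing matching* is a sequence of index pairs that increases strictly in both coordinates.

*Lemma 1:* For two sorted lists of atoms of a common weight, with ties broken arbitrarily, $\mathcal U_p$ is attained by an increasing matching.

*Proof:* Divide a monotone partial plan by the common weight, and split it evenly among repeated atoms. This gives a doubly substochastic matrix. By Birkhoff's theorem, it is a convex combination of partial permutation matrices within its support. Each gives a monotone plan, and one has no larger cost because (1) is affine. By Remark 1, that plan pairs its selected atoms in sorted order. Conversely, increasing matchings give monotone plans. ∎

### B. Proofs of Theorems 2 and 4

Call a dyadic cube *small* if twice its Euclidean diameter is at most the infimum of $1-|z|$ over the cube. Let $\mathcal P_0$ be the Whitney partition of the Poincaré ball into maximal small cubes. Let $\mathcal P_j$ consist of their descendants $j$ generations down.

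*Lemma 2:* For every shift, each cell of $\mathcal P_j$ has hyperbolic diameter at most $2^{-j}$ and volume at least $c2^{-jd}$. For a uniform shift, $\mathcal P_j$ separates $x$ and $y$ with probability at most $C2^j\rho(x,y)$.

*Proof:* The metric density lies between $1/(1-|z|)$ and $2/(1-|z|)$, which gives the diameter bound.

Let $\ell(x)$ be the largest power of two with $\sqrt d\,\ell(x)\le(1-|x|)/3$. The dyadic cube of side $\ell(x)$ containing $x$ is small. So the $\mathcal P_j$-cell of $x$ has side at least $2^{-j}\ell(x)\ge2^{-j}(1-|x|)/(6\sqrt d)$. This holds at every point of the cell, which gives the volume bound.

The shifted grid of side $2^{-j}\ell(x)$ separates $x,y$ with probability at most $2^j\|x-y\|_1/\ell(x)$. We may assume $\rho(x,y)\le1$. Since $\log(1-|z|)$ is 1-Lipschitz for $\rho$, integration along the geodesic gives $|x-y|\le e(1-|x|)\rho(x,y)$. ∎

For a cell $E$, let $L_E$ consist of $E$ and all points preceding it.

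*Lemma 3:* Let $\alpha,\beta$ have equal mass at most one, and let $\pi$ be their monotone plan. The measures and the shift may be random. Suppose that for all $j\ge0$,

$$
\mathbb E\sum_{E\in\mathcal P_j:\,(\alpha+\beta)(E)>0}|\alpha(L_E)-\beta(L_E)|\le\delta2^{jd}.
$$

Then $\mathbb E\int(\rho\wedge\lambda)^p\,d\pi\le C\delta^{p/d}$.

*Proof:* By the quantile representation, the pairs with exactly one point in $L_E$ have $\pi$-mass $|\alpha(L_E)-\beta(L_E)|$. A pair separated by $\mathcal P_j$ has this property for the cell $E$ of its earlier point. The expected separated mass is therefore at most $\min\{1,\delta2^{jd}\}$.

A pair first separated at level $j\ge0$ has $(\rho\wedge\lambda)^p\le C2^{-jp}$. Since $p<d$,

$$
\sum_{j\ge0}2^{-jp}\min\{1,\delta2^{jd}\}\le C\delta^{p/d}.\qquad∎
$$

*Proof of Theorem 2:* Let $\gamma$ be any partial plan, and put $w=\mathrm{cost}_1(\gamma)$. It suffices to prove $\mathbb E\,\mathcal U_p^p\le Cw^{p\theta}$. As $\mathcal U_p\le\lambda$, we may assume $0<w<1$.

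Fix $k\ge0$. Restrict $\gamma$ to pairs not separated by $\mathcal P_k$, and let $\alpha,\beta$ be the resulting marginals. By Lemma 2, the expected total discarded mass is at most $C2^kw$.

Consider a remaining pair first separated at level $i>k$. For $j<i$, no set $L_E$ with $E\in\mathcal P_j$ separates it. For $j\ge i$, only cells $E$ inside its common $\mathcal P_{i-1}$-cell can do so, because that cell is an order interval. There are $2^{(j-i+1)d}$ such cells. The expectation in Lemma 3 is therefore at most

$$
\sum_{k<i\le j}C2^iw\,2^{(j-i+1)d}\le Cw\,2^{-k(d-1)}2^{jd}.
$$

Using the monotone plan between $\alpha$ and $\beta$ gives

$$
\mathbb E\,\mathcal U_p^p\le C2^kw+C\big(w2^{-k(d-1)}\big)^{p/d}.
$$

Choose $2^k$ within a factor of two of $w^{-(d-p)/(d+p(d-1))}$. Both terms are then at most $Cw^{p\theta}$. ∎

*Proof of Theorem 4:* We may assume $n\ge V$. Write the observations as $Q_\mu(T_l)$, with $T_l$ independent and uniform on $(0,1)$. Split $(0,1)$ into $K$ equal blocks. In each block, scale down the heavier of Lebesgue measure and the empirical measure of the $T_l$ until their masses agree. Push forward by $Q_\mu$ to obtain $\alpha\le\mu$ and $\beta\le\mu_n$.

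On any subinterval of a block, the two unscaled masses differ by at most $(Kn)^{-1/2}$ in expectation. The expected discarded mass is thus at most $\sqrt{K/n}$.

Up to a null set, $Q_\mu^{-1}(L_E)$ is an initial interval. Its complete blocks cancel. Its last block contributes a sampling error and a rescaling error, so

$$
\mathbb E|\alpha(L_E)-\beta(L_E)|\le2(Kn)^{-1/2}.
$$

By Lemma 2, at most $CV2^{jd}$ cells of $\mathcal P_j$ meet the ball. Lemma 3 now gives

$$
\mathbb E\,\mathcal U_p^p\le C\sqrt{K/n}+C\big(V/\sqrt{Kn}\big)^{p/d}.
$$

Take $K=\lceil n(V/n)^{2p/(d+p)}\rceil$. The quantity being rounded is at least one, and both terms are at most $C(V/n)^{p/(d+p)}$. ∎

### C. Proofs of Theorem 3 and Proposition 1

We compare a random cloud with a slightly perturbed copy. A cheap matching must pair most points with their own copies, so the change in rank must be constant over long stretches. Isoperimetry rules this out for every order.

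We use the following consequence of the Bollobás–Leader inequality [16]: if $I\subset\{1,\dots,m\}^d$ has at most $m^d/2$ points, then at least $(\#I)^{1-1/d}$ grid edges leave $I$.

*Step 1: The example.* Let $m$ be a large power of two, and let $\sigma$ be uniform on $(4\sqrt d\,m)^{-1}\{1,\dots,m\}^d$. This grid lies in a hyperbolic ball of radius one, and neighbors are within distance $1/m$.

Draw $x\sim\sigma$. Let $y$ be each neighbor of $x$ with probability $1/(4d)$, and let $y=x$ otherwise. Then $y\sim\sigma$. Take $N$ independent copies $(x_l,y_l)$, and let $\mu,\nu$ be their two empirical measures. Always $W_\infty(\mu,\nu)\le1/m$. Set

$$
r=c_2m^{-\theta},\qquad N=\lfloor c_1r^{-d}\rfloor,
$$

and let $K$ be the least power of two that is at least $N(r/\lambda)^p$. We choose $c_1$, then $c_2$, and then require $m\ge m_0$. As $m\to\infty$, we have $K\to\infty$, $K/N\to0$ and $K/m^d\to0$, and eventually $1/m\le r\le\lambda$.

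Call $i$ *isolated* if $\rho(x_i,x_l)>3r$ for all $l\ne i$. This fails with probability at most $CNr^d\le Cc_1$. By Markov's inequality, we can fix $c_1$ so that at least $3N/4$ indices are isolated with probability at least $9/10$. For isolated $i$, neither $x_i$ nor $y_i$ is repeated in its list, and $\rho(x_i,y_l)>r$ for $l\ne i$.

*Step 2: Counts in two sets rarely agree.* Let $I,I'$ be subsets of the grid with $0<\sigma(I)\le1/2$, and put $q=\Pr(\mathbf 1_I(x)\ne\mathbf 1_{I'}(y))$. Given $x$, we have $y=x$ with probability at least $1/2$, so $\sigma(I\triangle I')\le2q$. Therefore

$$
3q\ge\Pr(\mathbf 1_I(x)\ne\mathbf 1_I(y))\ge\frac{\sigma(I)^{1-1/d}}{2dm}.
$$

Consider a sum of $N-2$ independent copies of $\mathbf 1_I(x)-\mathbf 1_{I'}(y)$. Given that $t$ terms are nonzero, it vanishes with probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}\le(t+1)^{-1/2}$. Here $t$ is binomial, and $\mathbb E(t+1)^{-1}\le1/((N-1)q)$. Hence

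$$
\Pr(\text{the sum vanishes})\le\Big(\frac{6dm}{(N-1)\,\sigma(I)^{1-1/d}}\Big)^{1/2}.\tag{2}
$$

*Step 3: Few pairs share a change in rank.* Fix any order, and split the grid into $K$ order intervals of equal size, called blocks. For isolated $i$, let $g_i$ be the rank of $y_i$ minus the rank of $x_i$. Let $H$ count ordered pairs $(i,j)$ of isolated indices, including $i=j$, such that $x_i,x_j$ share a block and $g_i=g_j$.

For $i\ne j$, condition on $x_i,y_i,x_j,y_j$. Let $I$ and $I'$ be the open order intervals between $x_i,x_j$ and between $y_i,y_j$. If the pair is counted, then

$$
\sum_{l\ne i,j}\big(\mathbf 1_I(x_l)-\mathbf 1_{I'}(y_l)\big)=0.
$$

The points $x_i,x_j$ share a block with probability $1/K$. Given that they do, $\sigma(I)\le1/K\le1/2$, and the event $\sigma(I)\le\eta/K$ has probability at most $2\eta+3K/m^d$. By (2),

$$
\mathbb EH\le\frac{N^2}K\left[\frac KN+2\eta+\frac{3K}{m^d}+\Big(\frac{6dm}{(N-1)(\eta/K)^{1-1/d}}\Big)^{1/2}\right].\tag{3}
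$$

Take $\eta=1/320$. For large $m$,

$$
(N-1)K^{-(1-1/d)}\ge c\,r^{-1-p(d-1)/d}=c\,c_2^{-1/\theta}m,
$$

with $c$ independent of $c_2$. For small $c_2$ and large $m_0$, the bracket in (3) is at most $4\eta$. Thus $H<N^2/(8K)$ with probability at least $9/10$.

*Step 4: A cheap matching forces many such pairs.* Suppose that at least $3N/4$ indices are isolated and that some increasing matching has cost at most $r^p/4$. At most $N/4$ of the $x_i$ are unmatched or moved by at least $r$. So at least $N/2$ isolated points are matched to their own copies.

If $u$ atoms are unmatched on each side, then $u\lambda^p/N\le r^p/4$, and so $2u\le K$. Along the matching, the rank difference changes only when an atom is skipped, hence at most $2u$ times. The block changes at most $K-1$ times. The self-matched isolated indices therefore fall into at most $2K$ classes with a common block and a common $g_i$. Cauchy–Schwarz gives $H\ge(N/2)^2/(2K)=N^2/(8K)$.

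By Lemma 1 and Steps 1 and 3, $\mathcal U_p^p>r^p/4$ with probability at least $4/5$, for every fixed order. The law of $(\mu,\nu)$ does not depend on the order. For a random order, Fubini's theorem thus supplies one pair with $\mathbb E\,\mathcal U_p\ge cm^{-\theta}$. Taking the least power of two $m\ge\max\{m_0,1/\varepsilon\}$ proves Theorem 3. ∎

*Proof of Proposition 1:* For part 1, rank matching has $u=0$. Repeat the argument with $K=2$ and $r=c_2m^{-1/d}$. Then $N\asymp c_2^{-d}m$, so the bracket in (3) is again at most $4\eta$.

For part 2, points at radius $R$ and angle $\phi$ apart satisfy $\sinh(\rho/2)=\sinh R\,\sin(\phi/2)$. So there are $N+1$ points on a circle of radius $R$, pairwise at least $R$ apart, with $N\ge e^{R/2}$. Let $\mu_a$ be uniform on all of them except $a$. Then $W_p(\mu_a,\mu_b)^p\le(2R)^p/N$.

Rank matching moves $|\mathrm{rank}(a)-\mathrm{rank}(b)|$ atoms, each by at least $R$. For uniform distinct $a,b$, this number has mean $(N+2)/3$ under every order. Apply Fubini's theorem and $\mathcal{SFW}_p\ge\mathcal{SFW}_1$. ∎

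### D. Proof of Theorem 5

The main step shows that a few deletions cannot steer a random walk through prescribed sets of small measure, whatever their shape. A direct union bound over deletions would lose a logarithm, so we use chaining.

*Lemma 4:* Let $S_i$ be the partial sums of independent standard exponential variables, with $S_0=0$. Let $G_1,\dots,G_n\subset\mathbb R$ be Borel sets of Lebesgue measure at most $w$, where $w\ge1$. For $0<\varepsilon\le1/w$, let $\mathcal M$ be the family of increasing matchings of $\{1,\dots,n\}$ with itself that have at least $(1-\varepsilon)n$ pairs. Then, with $C$ absolute,

$$
\mathbb E\max_{M\in\mathcal M}\#\{(i,k)\in M:S_i\in G_k\}\le Cn(\varepsilon w)^{1/6}+2w/\varepsilon .
$$

*Proof:* Let $J$ be the least power of two that is at least $w/\varepsilon$. If $J>n$, the claim is trivial, so assume $J\le n$. We omit pairs with $k\le J+\varepsilon n$ from all sums, losing at most $J+\varepsilon n$. Every pair has $|i-k|\le\varepsilon n$, so the remaining ones have $i>J$.

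*Smoothing.* For $0\le j\le J$, put

$$
F_j(i,k)=\Pr(S_i\in G_k\mid S_0,\dots,S_{i-j}).
$$

Thus $F_0$ is the indicator being counted. For $j\ge1$, the density of $S_j$ is unimodal and, by Stirling's formula, at most $j^{-1/2}$. Its total variation is therefore at most $2j^{-1/2}$. It follows that $F_j(i,k)$ is a $2j^{-1/2}$-Lipschitz function of $S_{i-j}$, and this function depends only on $j$ and $k$. Also $F_J\le w/\sqrt J\le\sqrt{\varepsilon w}$.

*Concentration.* Fix $M$ and $j<j'\le J$. The term $(F_j-F_{j'})(i,k)$ has absolute value at most one and is determined by $S_0,\dots,S_i$. It has mean zero given $S_0,\dots,S_{i-j'}$. Grouping terms by $i$ modulo $j'$ gives $j'$ martingale sums, each with at most $2n/j'$ terms. Hoeffding's lemma and Hölder's inequality yield

$$
\mathbb E\exp\Big(t\sum_M(F_j-F_{j'})\Big)\le e^{t^2j'n}.
$$

For every deterministic subfamily $\mathcal N\subset\mathcal M$, it follows that

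$$
\mathbb E\max_{M\in\mathcal N}\sum_M(F_j-F_{j'})\le2\sqrt{j'n\log\#\mathcal N}.\tag{4}
$$

*Nets.* We claim that for $a\ge1$ there is a subfamily $\mathcal N_a$ with $\log\#\mathcal N_a\le C\varepsilon n/a$ and the following property. Every $M\in\mathcal M$ has a representative $\tilde M\in\mathcal N_a$ with

$$
\sum_k|i(k)-\tilde i(k)|\le10an,\tag{5}
$$

where the sum is over indices $k$ matched by both, and $i(k),\tilde i(k)$ are their partners.

To see this, write $i(k)-k=h_1(k)-h_2(k)$, where $h_1,h_2$ count the unmatched indices preceding the pair on the two sides. Set $h_1(0)=h_2(0)=0$ and carry the previous value over unmatched $k$. Each function $h\in\{h_1,h_2\}$ is nondecreasing, with values in $[0,\varepsilon n]$.

Record $\lfloor h/a\rfloor$ at the positive multiples of $L=\lceil a/\varepsilon\rceil$. A record is a nondecreasing sequence of nonnegative integers whose length and entries are at most $\varepsilon n/a$. There are at most $4^{\varepsilon n/a}$ records. Comparing each position with the last recorded one shows that functions with the same record differ in $\ell_1$ by at most $an+2L\varepsilon n\le5an$. Choosing one matching for each pair of records that occurs proves the claim.

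*One scale.* Put $Z_l=\max_{0\le s\le n}(|S_s-S_l|-2|s-l|)\ge0$. Since $\mathbb Ee^{(S_s-2s)/2}=(2/e)^s$,

$$
\mathbb EZ_l\le2\sum_{s\ge1}\mathbb E(S_s-2s)_+\le C.
$$

Replace $M$ by $\tilde M$ in the sum of $F_j-F_{2j}$. Indices $k$ matched by only one of them change the sum by at most $2\varepsilon n$. For the other indices, use the Lipschitz bound together with

$$
|S_{i-s}-S_{\tilde i-s}|\le2|i-\tilde i|+Z_{\tilde i-s},\qquad s\in\{j,2j\}.
$$

By (5) and the injectivity of $\tilde i$, they change the sum by at most $Cj^{-1/2}(an+\sum_{l=0}^nZ_l)$, simultaneously for all $M$. With (4), this gives

$$
\frac1n\,\mathbb E\max_{M\in\mathcal M}\sum_M(F_j-F_{2j})\le C\Big(\sqrt{\frac{j\varepsilon}a}+\frac a{\sqrt j}+\varepsilon\Big).
$$

For $j\ge\varepsilon^{-1/2}$ we may take $a=(\varepsilon j^2)^{1/3}\ge1$. The right side is then at most $C(\varepsilon\sqrt j)^{1/3}$.

*Summing the scales.* Let $j_0\le J$ be the least power of two that is at least $\varepsilon^{-1/2}$. A matching is determined by its unmatched indices, so $\#\mathcal M\le(e/\varepsilon)^{2\varepsilon n}$. By (4), the difference $F_0-F_{j_0}$ contributes at most

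$$
Cn\varepsilon^{1/4}\sqrt{\log(e/\varepsilon)}\le Cn(\varepsilon w)^{1/6}.
$$

The scales $j=j_0,2j_0,\dots,J/2$ form a geometric sum bounded by $Cn(\varepsilon\sqrt J)^{1/3}\le Cn(\varepsilon w)^{1/6}$. The last term $F_J$ contributes at most $n\sqrt{\varepsilon w}$. Adding the omitted pairs proves the lemma. ∎

*Proof of Theorem 5:* Sort the $y_k$ and call their empirical measure $\nu$. Constants may now depend on $A$.

Suppose first that $n\le C_0V$, with $C_0$ chosen below. Put $r^d=\min\{1,V/(2An)\}$. Each observation is at distance at least $r$ from all the $y_k$ with probability at least $1/2$. Such an observation costs at least $(r\wedge\lambda)^p/n$, whether matched or not. Hence $\mathbb E\,\mathcal U_p\ge(r\wedge\lambda)/2\ge c_A$.

For $n>C_0V$, put

$$
r=c_1(V/n)^{1/(d+p)},\qquad\varepsilon=(r/\lambda)^p,\qquad w=Anr^d/V.
$$

Then $\varepsilon w=Ac_1^{d+p}/\lambda^p$ and $w/(\varepsilon n)\le A\lambda^pr^{d-p}$. Choose $c_1$ so that $\varepsilon w\le1$ and the first term in Lemma 4 is at most $n/16$.

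As $C_0\to\infty$, we have $r\to0$ uniformly. Hence $w\to\infty$, $w/(\varepsilon n)\to0$ and $\varepsilon^2n\to\infty$. Fix $C_0$ so that

$$
r\le1\wedge\lambda,\qquad w\ge1,\qquad2w/\varepsilon\le n/16,\qquad\varepsilon^2n\ge64.
$$

The sets $G_k=\{s\in(0,n):\rho(Q_\mu(s/n),y_k)<r\}$ have measure at most $w$. By Lemma 4 and Markov's inequality, with probability at least $3/4$ no matching in $\mathcal M$ has $n/2$ or more pairs with $S_i\in G_k$.

Let $N=\#\{i\ge1:S_i<n\}$, a Poisson variable of mean $n$. By Chebyshev's inequality, $|N-n|\le\varepsilon n/4$ with probability at least $3/4$. Randomly permute $S_1/n,\dots,S_N/n$ and append independent uniform variables. This produces an i.i.d. uniform sequence $T_1,T_2,\dots$. Use $Q_\mu(T_1),\dots,Q_\mu(T_n)$ as the sample.

Suppose that both events above occur and that $\mathcal U_p(\mu_n,\nu)^p\le r^p/4$. An optimal increasing matching then leaves at most $\varepsilon n/4$ atoms unmatched on each side. It also has at least $3n/4$ pairs at distance less than $r$.

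Remove the pairs whose $T_l$ is not among $S_1/n,\dots,S_n/n$. There are at most $|N-n|\le\varepsilon n/4$ of them. Indexing the rest by the walk gives a member of $\mathcal M$ with at least $n/2$ pairs satisfying $S_i\in G_k$, a contradiction. Thus $\mathcal U_p^p>r^p/4$ with probability at least $1/2$. ∎

### E. Proof of Theorem 6

We follow the rectangle method of [11]. Occupied cells of $\mathcal P_k$ have dyadic generation $O(R+k)$, so radix sorting to this resolution takes $O(N(R+k))$ operations. The rounded costs below depend only on these cells, so finer sorting is unnecessary.

*Rounding.* Write $\rho(E,E')$ for the distance between cell centers. Start with the occupied pairs in $\mathcal P_0$ for which $\rho(E,E')\le\lambda+2$. Each cell has $O(1)$ candidate partners, which are nearby cubes of comparable size. Replace a pair at level $j<k$ by its pairs of occupied children whenever $\rho(E,E')<2^{-j}/\eta$.

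On a final pair put $\hat\rho=\rho(E,E')\wedge\lambda$, and elsewhere put $\hat\rho=\lambda$. The diameter bound in Lemma 2 gives

$$
|\hat\rho-\rho\wedge\lambda|\le4\eta(\rho\wedge\lambda)+2^{1-k}.
$$

By Minkowski's inequality, the optimal value $\widehat{\mathcal U}$ for $\hat\rho$ has the stated accuracy.

*Optimization.* We must maximize the total gain $\lambda^p-\hat\rho^p$ over increasing matchings. Cells are order intervals, so the final pairs form rectangles with disjoint interiors in the table of indices. The gain is constant on each rectangle and zero elsewhere. By the volume bound in Lemma 2, each cell occurs in $O(\eta^{-d})$ pairs. The total perimeter is therefore $O(Nk\eta^{-d})$.

Take the boundary lattice points as vertices. For distinct $u\le v$ (coordinatewise), allow a move of gain zero. If both lie on a rectangle of gain $g$, also allow a move of gain $g\min\{v_1-u_1,v_2-u_2\}$.

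Every path gives an increasing matching with at least its gain. Conversely, draw a matching as a lattice path with one diagonal step per pair. Cutting this path at rectangle boundaries gives allowed moves with at least the same total gain.

Process the vertices lexicographically, and let $\Phi(u)$ be the best gain ending at $u$. Zero-gain moves require a prefix maximum. For the other moves, compare $u_1-u_2$ with $v_1-v_2$ to determine which term attains the minimum. This leaves two-dimensional range maxima of $\Phi(u)-gu_1$ and $\Phi(u)-gu_2$. Each vertex lies on at most four rectangles, so range trees handle it in $O(\log^2N)$ time. ∎

### F. Proof of Corollary 1

Let a monotone plan $\gamma$ have objective value $s^2$. Since $\mathcal U_1\le1$, we may assume $s\le1$. Write $\gamma_1=f\mu$.

The inequality $f\log f-f+1\ge(\sqrt f-1)^2$ gives $\|\sqrt f-1\|_{L^2(\mu)}\le s$. Hence $\sqrt{|\gamma|}\le2$, and Cauchy–Schwarz gives $\|\gamma_1-\mu\|\le3s$ and $\int\rho\,d\gamma\le2s$. Likewise $\|\gamma_2-\nu\|\le3s$. By Theorem 1,

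$$
\mathcal U_1(\mu,\nu)\le\mathcal U_1(\mu,\gamma_1)+\mathcal U_1(\gamma_1,\gamma_2)+\mathcal U_1(\gamma_2,\nu)\le\tfrac32s+2s+\tfrac32s=5s.\qquad∎
$$
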